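# OPTIMALITY OF THE $\sqrt n\,\log(1/\varepsilon)$ INTERIOR-POINT BOUND AMONG DETERMINISTIC LINEAR-SOLVE METHODS FOR BOUND-CONSTRAINED CONVEX QUADRATIC AND LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we determine how many linear systems must be solved to minimize a convex quadratic function of $n$ variables over a box. We consider all deterministic methods that access the Hessian $H$ only by solving systems $(BH+C)p=r$, with $B$, $C$ and $r$ chosen freely and adaptively. Arithmetic is exact, and all other computation is free. For normalized data, large $n$ and accuracy $\varepsilon\le n^{-5}$, the optimal worst-case number of systems is $\Theta(\min\{n,\sqrt n\log(1/\varepsilon)\})$. Thus the classical short-step interior algorithm is optimal in this class up to a constant factor, until it becomes cheaper to recover the whole matrix. The lower bound holds even for Hessians with two distinct eigenvalues. For linear programs with $d\le n/2$ equality constraints, accessed through products and Newton systems, the corresponding number is $\Theta(\min\{d,\sqrt n\log(1/\varepsilon)\})$.

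## 1. Introduction

In this paper we study the cost of solving the bound-constrained problem

$$\min f(x)=\tfrac12x^THx+c^Tx,\qquad x\in\Omega=\{x\in\mathbb R^n\mid l\le x\le u\},\tag{1}$$

where $H$ is symmetric positive semidefinite and $l<u$ are finite. A point $x\in\Omega$ is an *$\varepsilon$-solution* if $f(x)\le\min_\Omega f+\varepsilon$.

Many algorithms reduce (1) to a sequence of linear systems. The affine scaling method of Coleman and Li [4] uses Newton systems in which a diagonal matrix is added to the Hessian. Jia and Zhu [6] treat these systems by conjugate gradient and Lanczos iterations, and study global and local superlinear convergence for general smooth objectives. Complexity bounds for related methods are given in [16, 20]. Behind these algorithms lies a common question: with the best possible choice of scalings and right-hand sides, how many linear systems are needed?

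The classical upper bound is $O(\sqrt n\log(n/\varepsilon))$. It is due to Renegar [17] for linear programming; see Monteiro and Adler [10] and Nesterov and Nemirovskii [15] for quadratic programming. Lower bounds are known for particular families of interior methods:

- Todd and Ye [18] showed that a class of long-step primal-dual methods can need order $n^{1/3}$ iterations to reduce the gap by a constant factor.
- Deza, Nematollahi and Terlaky [5] reached $\sqrt n$, up to logarithmic factors, for methods that follow the central path. Mut and Terlaky [12] obtained a nearly tight bound for a predictor-corrector method.
- Allamigeon et al. [1, 2] showed that path-following methods are not strongly polynomial.

These arguments depend on how the method moves through the feasible region. Information-based bounds do not depend on this. They are known for matrix-vector products, both for linear equations [13, 14] and for matrix games [8, 19] (see also [7]). However, a method that can solve a newly scaled system at unit cost is not subject to them.

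We prove a lower bound for every deterministic method that obtains its information about $H$ from linear systems $(BH+C)p=r$. The matrices $B$ and $C$ may be dense, indefinite or nonsymmetric. The method need not use a barrier, follow a path or keep its trial points feasible. For normalized data, $n\ge2^{18}$ and $\varepsilon\le n^{-5}$, the optimal worst-case number of systems is

$$\Theta\big(\min\{n,\ \sqrt n\log(1/\varepsilon)\}\big).$$

To our knowledge, this is the first information-based lower bound that matches the interior-point bound up to a constant factor. It does not cover randomized methods such as that of Lee and Sidford [9], or methods that work with the entries of the matrix and its inverses, such as [3, 21].

The proof uses a resisting oracle in the sense of Nemirovsky and Yudin [14]. The oracle keeps both alternatives of Farkas' lemma possible by maintaining two families of nonnegative vectors. It updates them by the elimination step of the double description method [11]. The main new point is that every linear system has an answer for which this elimination increases the total size of the vectors by a factor of only $1+O(n^{-1/2})$.

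The paper is arranged as follows. Section 2 describes the class of methods and the resisting algorithm, and proves the properties of the latter. Section 3 gives the matching bounds for (1). Section 4 treats linear programming, and Section 5 discusses the scope of the results.

## 2. Algorithm

In this section we specify the admissible methods and state two algorithms. The first solves (1). The second constructs a hard instance for any given method.

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones and $e_k$ for the $k$th unit vector. Inequalities $\le$ and $\ge$ between vectors or matrices are entrywise. For a real number $a$ we put $a_\pm=\max\{\pm a,0\}$.

A *linear-solve method* is given $n,c,l,u$ and $\varepsilon$. In one *call* it chooses $B,C\in\mathbb R^{n\times n}$ and $r\in\mathbb R^n$, and receives the vectors $p$ and $Hp$, where

$$(BH+C)p=r.\tag{2}$$

If $BH+C$ is singular, then $p$ may be any solution or any nonzero null vector, and the method must be correct for every such answer. This convention plays no role for methods that pose only nonsingular systems. The method is *deterministic* if each call, and the output, is a function of the given data and the earlier answers. These functions are otherwise unrestricted.

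The following operations each take one call.

- A product with $H$, and hence a gradient or function value: take $B=0$, $C=I$.
- An affine scaling, barrier, primal-dual or proximal Newton system: take $B=I$ and a suitable $C$.
- A Newton system on a face of the box: take for $B$ the coordinate projector onto the free variables, and $C=I-B$.

Searches over the span of all previously returned vectors are free. In particular, the algorithm of [6], applied to (1), is a deterministic linear-solve method. It remains one if its inner iteration is replaced by an exact solve counted as a single call.

For the upper bound we use the classical barrier method [15, 17]. Put

$$\phi(x)=-\sum_{i=1}^n\log\big((x_i-l_i)(u_i-x_i)\big),\qquad D(x)=\nabla^2\phi(x)^{1/2}.$$

**Short-step interior algorithm**

**Initialization step.** Set $x=(l+u)/2$, $\tau=1/(12\sqrt n)$ and $\theta=1/(5\sqrt n)$.

**Main step**

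1. If $\tau\ge2n/\varepsilon$, stop and return $x$.
2. Set $\tau\leftarrow(1+\theta)\tau$.
3. Solve $(\tau H+D(x)^2)p=-\tau\nabla f(x)-\nabla\phi(x)$. Set $x\leftarrow x+p$ and go to step 1.

The hard instances are built from a subspace $V\subset\mathbb R^n$ that is fixed only at the end. The next algorithm maintains a subspace $X$ that will lie in $V$, a subspace $S$ that will lie in $V^\perp$, and two nonnegative $n\times m$ matrices $P$ and $Q$. Each main step receives a subspace $\mathcal L\subset\mathbb R^n\times\mathbb R^n$ of dimension at least $n+1$, which represents one linear system.

**Resisting algorithm**

**Initialization step.** Set $m=n$, $X=S=\{0\}$ and $P=Q=I_n$.

**Main step**

1. Calculate
$$\omega_k=\|Pe_k\|_1+\|Qe_k\|_1,\qquad \Phi=\sum_{k=1}^m\omega_k,\qquad G=\{k\ne1\mid\omega_k\le5\Phi/m\}.$$

2. If $\mathcal L\cap(X\times S)=\{0\}$, let $L$ be an $(m+1)$-dimensional subspace of
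$$\{(P^Tv,\,Q^Ts)\mid(v,s)\in\mathcal L\cap(S^\perp\times X^\perp)\}.$$
Otherwise let $L$ be any $(m+1)$-dimensional subspace of $\mathbb R^m\times\mathbb R^m$.

3. Choose a nonzero pair $(y,z)\in L$ and four distinct indices $i,i',j,j'\in G$ such that
$$y^Tz=0,\qquad \min\{y_i,-y_{i'}\}\ge\frac{\|y\|}{160},\qquad \min\{z_j,-z_{j'}\}\ge\frac{\|z\|}{160}.\tag{3}$$

4. Form $U,W\in\mathbb R^{m\times(m-4)}$ with columns
$$U_k=e_k+\frac{(y_k)_-}{y_i}e_i+\frac{(y_k)_+}{|y_{i'}|}e_{i'},\qquad W_k=e_k+\frac{(z_k)_-}{z_j}e_j+\frac{(z_k)_+}{|z_{j'}|}e_{j'},\tag{4}$$
for $k\notin\{i,i',j,j'\}$ in increasing order. If $y=0$, take $U_k=e_k$. If $z=0$, take $W_k=e_k$.

5. Choose two-dimensional subspaces $Y$ and $Z$ with
$$y\in Y\subset\ker U^T,\qquad z\in Z\subset\ker W^T,\qquad Y\perp Z.$$

6. Replace $(X,S,P,Q,m)$ by $(X+QY,\ S+PZ,\ PU,\ QW,\ m-4)$.

7. Return a nonzero pair $(v,s)\in\mathcal L\cap(X\times S)$.

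**Remark.** The spaces $X$ and $S$ only grow. Hence, if $X\subset V\subset S^\perp$ holds at the end, every pair returned along the way belongs to $V\times V^\perp$.

### Properties of the resisting algorithm

The first lemma shows that step 3 is always possible.

**Lemma 1.** *Let $m\ge2^{17}$, let $G\subset\{1,\dots,m\}$ have at least $3m/4$ elements, and let $L\subset\mathbb R^m\times\mathbb R^m$ be a subspace of dimension $m+1$. Then there are a nonzero pair $(y,z)\in L$ and distinct indices $i,i',j,j'\in G$ satisfying (3).*

*Proof.* We identify $(y,z)$ with a vector in $\mathbb R^{2m}$, so that $z_k$ is coordinate $m+k$. Every orthogonal projector $\Pi$ on $\mathbb R^{2m}$ has the following two properties.

(a) Suppose that one of its two diagonal $m\times m$ blocks has trace at least $m/2$. Then, for at least $m/8$ indices $k\in G$, the $k$th diagonal entry of that block is at least $1/8$. Indeed, all diagonal entries lie in $[0,1]$. The indices outside $G$ contribute at most $m/4$ to the trace, and the entries below $1/8$ contribute at most $m/8$.

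(b) Each row has fewer than $48^2/4=576$ off-diagonal entries of modulus greater than $1/48$, because
$$\sum_{k'\ne k}\Pi_{kk'}^2=\Pi_{kk}-\Pi_{kk}^2\le\tfrac14 .$$

Put $L_1=L\cap(\mathbb R^m\times\{0\})$ and $L_2=L\cap(\{0\}\times\mathbb R^m)$.

We consider first the case $\dim L_1\ge m/2$. Let $\Pi$ be the projector onto $L_1$. Its first block has trace $\dim L_1$. By (a) and (b), there are distinct $i,i'\in G$ with $\Pi_{ii},\Pi_{i'i'}\ge1/8$ and $|\Pi_{ii'}|\le1/48$. The vector $(y,0)=\Pi(e_i-e_{i'})$ satisfies $y_i,-y_{i'}\ge5/48$ and $\|y\|\le\sqrt2$. So (3) holds with any two further indices $j,j'\in G$. The case $\dim L_2\ge m/2$ is symmetric.

Now let both dimensions be less than $m/2$. We begin by balancing the two blocks. The conclusion of the lemma is unchanged if $L$ is replaced by
$$L(\lambda)=\{(y,\lambda z)\mid(y,z)\in L\},\qquad\lambda>0.$$
The quadratic forms $\|y\|^2$ and $\|z\|^2$ have a positive definite sum on $L$. They are therefore both diagonal in some basis $(y^k,z^k)$, $0\le k\le m$. The vectors $(y^k,\lambda z^k)$ form an orthogonal basis of $L(\lambda)$, so the first block of the projector onto $L(\lambda)$ has trace
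$$\sum_{k=0}^m\frac{\|y^k\|^2}{\|y^k\|^2+\lambda^2\|z^k\|^2}.$$
This tends to $m+1-\dim L_2>m/2+1$ as $\lambda\to0$, and to $\dim L_1<m/2$ as $\lambda\to\infty$. By continuity, we may assume that both blocks of the projector $\Pi$ onto $L$ have trace $(m+1)/2$.

The spaces $E^\pm=\{(y,\pm y)\mid y\in\mathbb R^m\}$ are orthogonal complements of dimension $m$. Since $\dim L=m+1$, there are unit vectors
$$(a,a)\in L\cap E^+,\qquad(b,-b)\in L\cap E^-.$$
We have $\sum_k(a_k^2+b_k^2)=1$. Hence fewer than $96^2=9216$ indices satisfy $a_k^2+b_k^2>96^{-2}$. Call these indices *large*.

Choose distinct indices $i,i',j,j'\in G$, none of them large, so that the principal submatrix of $\Pi$ on $\{i,i',m+j,m+j'\}$ has diagonal entries at least $1/8$ and off-diagonal entries of modulus at most $1/48$. This can be done one index at a time. By (a), each choice has at least $m/8\ge16384$ candidates. By (b), at most $9216+3\cdot576+3=10947$ of them are excluded.

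Put
$$\zeta=\Pi(e_i-e_{i'}+e_{m+j}-e_{m+j'})\in L.$$
Then $\|\zeta\|\le2$, and each of $\zeta_i,-\zeta_{i'},\zeta_{m+j},-\zeta_{m+j'}$ is at least $1/8-3/48=1/16$. For $0\le\alpha\le\pi/2$, define
$$w(\alpha)=(y,z)=\zeta+3\cos\alpha\,(a,a)+3\sin\alpha\,(b,-b)\in L .$$
Since the four indices are not large, for every $\alpha$ we have
$$y_i,\ -y_{i'},\ z_j,\ -z_{j'}\ \ge\ \frac1{16}-\frac3{96}=\frac1{32},\qquad\|w(\alpha)\|\le5.$$
Thus $w(\alpha)$ is nonzero and satisfies both inequalities in (3).

It remains to obtain $y^Tz=0$. Let the superscripts $\pm$ denote components in $E^\pm$. Then
$$2y^Tz=\|w^+\|^2-\|w^-\|^2 .$$
At $\alpha=0$,
$$\|w^+\|-\|w^-\|\ge3-\|\zeta^+\|-\|\zeta^-\|\ge3-2\sqrt2>0.$$
At $\alpha=\pi/2$ the same estimate holds with $w^+$ and $w^-$ exchanged. Hence $y^Tz$ vanishes for some $\alpha$. $\square$

Define
$$K_t=2n\exp\big(2300\,t/\sqrt n\big).$$

**Lemma 2.** *Let $n\ge2^{18}$ and $0\le t\le n/8$. The first $t$ main steps of the resisting algorithm can be carried out for any adaptively chosen inputs. After them,*

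$$m=n-4t,\qquad\dim X=\dim S=2t,\tag{5}$$
$$X\perp S,\qquad P^TX=\{0\},\qquad Q^TS=\{0\},\qquad P^TQ=I_m,\tag{6}$$
$$P\ge0,\qquad Q\ge0,\qquad Pe_1\ge e_1,\qquad Qe_1\ge e_1,\tag{7}$$

*and the sum $\Phi$ of all entries of $P$ and $Q$ is at most $K_t$.*

*Proof.* We use induction on $t$. All assertions hold for $t=0$. Suppose that they hold for $t$ and that $t+1\le n/8$. Then $m\ge n/2\ge2^{17}$.

We show first that the next step is well defined. By (6), both $X$ and the range of $Q$ lie in $S^\perp$, and $P^T(v+Qy)=y$ for $v\in X$. Counting dimensions by (5), and arguing in the same way for $X^\perp$, we get
$$S^\perp=X\oplus\operatorname{range}Q,\qquad X^\perp=S\oplus\operatorname{range}P.$$
Consequently,
$$v-QP^Tv\in X,\qquad s-PQ^Ts\in S\qquad\text{for all }(v,s)\in S^\perp\times X^\perp.\tag{8}$$
The map $(v,s)\mapsto(P^Tv,Q^Ts)$ on $S^\perp\times X^\perp$ therefore has kernel $X\times S$. Moreover,
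$$\dim\big(\mathcal L\cap(S^\perp\times X^\perp)\big)\ge n+1-4t=m+1.$$
In the first case of step 2 the map is injective on this intersection, so $L$ exists.

Fewer than $m/5$ indices have $\omega_k>5\Phi/m$. Hence $|G|\ge4m/5-1\ge3m/4$, and Lemma 1 provides step 3.

Formula (4) gives $U_k^Ty=y_k+(y_k)_--(y_k)_+=0$, and likewise $W_k^Tz=0$. The column $U_k$ is supported on $\{k,i,i'\}$, and $W_k$ is supported on $\{k,j,j'\}$. Thus
$$U\ge0,\quad W\ge0,\quad U^Ty=0,\quad W^Tz=0,\quad U^TW=I_{m-4}.\tag{9}$$
The space $\ker U^T\cap z^\perp$ contains $y$ and has dimension at least three. Take for $Y$ any plane in it containing $y$. Then $\ker W^T\cap Y^\perp$ contains $z$ and has dimension at least two, so $Z$ exists as well.

For step 7, there is nothing to prove if $\mathcal L$ already met $X\times S$ nontrivially. Otherwise $(y,z)=(P^Tv,Q^Ts)$ for some nonzero $(v,s)\in\mathcal L\cap(S^\perp\times X^\perp)$. By (8), $v\in X+QY$ and $s\in S+PZ$, as required.

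Next, we verify (5)–(7) for the new data. The sums $X+QY$ and $S+PZ$ are direct, and $P,Q$ are injective. This gives (5). The two sums are orthogonal by (6) and $Y\perp Z$. Also,
$$(PU)^T(X+QY)=U^TY=\{0\},\qquad(QW)^T(S+PZ)=W^TZ=\{0\},$$
and $(PU)^T(QW)=U^TW=I_{m-4}$. This gives (6). Since $1\notin G$, the first columns of $U$ and $W$ are at least $e_1$. Together with (9), this gives (7).

Finally, we estimate $\Phi$. If $y\ne0$, then by (3) the coefficients of $e_i$ and $e_{i'}$ in all the columns $U_k$ have sum at most
$$160\,\frac{\|y\|_1}{\|y\|}\le160\sqrt m .$$
If $y=0$, their sum is zero. Since $i,i'\in G$, passing from $P$ to $PU$ increases the sum of the entries by at most
$$160\sqrt m\cdot\frac{5\Phi}{m}=\frac{800\,\Phi}{\sqrt m}.$$
The same bound holds for $Q$. The new value of $\Phi$ is therefore at most
$$\Big(1+\frac{1600}{\sqrt m}\Big)\Phi\le\Big(1+\frac{2300}{\sqrt n}\Big)K_t\le K_{t+1}.\qquad\square$$

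The next lemma shows that both alternatives of Farkas' lemma remain possible, each with a certificate of size at most $K_t$.

**Lemma 3.** *Let $n\ge2^{18}$, suppose that $t\le n/8$ main steps have been made, and let $d$ be an integer with $2t<d<n-2t$. Then there are subspaces $V_0,V_1$ of codimension $d$ with*
$$X\subset V_\nu\subset S^\perp\qquad(\nu=0,1),$$
*and vectors $\bar s\in V_0^\perp$ and $\bar v\in V_1$ such that*
$$\bar s\ge e_1,\qquad\bar v\ge e_1,\qquad\|\bar s\|_1\le K_t,\qquad\|\bar v\|_1\le K_t.\tag{10}$$

*Proof.* Put $\bar s=Pe_1$ and $\bar v=Qe_1$. Lemma 2 gives (10), and also $\bar s\in X^\perp$ and $\bar v\in S^\perp$. Both $d$ and $n-d$ lie between $2t+1$ and $n-2t$. We can therefore choose $V_0^\perp$ of dimension $d$ and $V_1$ of dimension $n-d$ with
$$S+\operatorname{span}\{\bar s\}\subset V_0^\perp\subset X^\perp,\qquad X+\operatorname{span}\{\bar v\}\subset V_1\subset S^\perp.\qquad\square$$

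## 3. Global complexity analysis

In this section the data of (1) are normalized as follows.

**Assumption 1:** $0\preceq H\preceq2I$, $\|c\|\le1$ and $-e\le l<u\le e$.

The upper bound is classical. We include its short proof to show that it holds in our model, including the initialization.

**Lemma 4.** *Under Assumption 1, for $0<\varepsilon\le1/2$, the short-step interior algorithm returns an $\varepsilon$-solution after $O(\sqrt n\log(n/\varepsilon))$ calls.*

*Proof.* Write $a_i=x_i-l_i$ and $b_i=u_i-x_i$. Then
$$\nabla_i\phi=\frac1{b_i}-\frac1{a_i},\qquad D_{ii}^2=\frac1{a_i^2}+\frac1{b_i^2},\qquad\|D^{-1}\nabla\phi\|\le\sqrt n .$$
Put $\delta=\|D^{-1}(\tau\nabla f+\nabla\phi)\|$. We claim that $x$ is interior and $\delta\le1/4$ whenever step 1 is reached.

Initially $\nabla\phi=0$, $D\succeq I$ and $\|\nabla f\|\le3\sqrt n$, so the claim holds. After step 2,
$$\delta\le\frac{1+\theta}4+\theta\sqrt n\le\frac12 .$$
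Multiplying the Newton equation by $p^T$ gives $\|Dp\|\le\delta\le1/2$. Hence $x+p$ is interior. Since $f$ is quadratic, the $i$th component of $\tau\nabla f+\nabla\phi$ at $x+p$ equals
$$\nabla_i\phi(x+p)-\nabla_i\phi(x)-D_{ii}(x)^2p_i=\frac{p_i^2}{b_i^2(b_i-p_i)}-\frac{p_i^2}{a_i^2(a_i+p_i)}.$$
Its modulus is at most $D_{ii}(x+p)\,(D_{ii}(x)p_i)^2$. The new value of $\delta$ is thus at most $\|Dp\|^2\le1/4$, which proves the claim.

From $\delta\le1$ and $D_{ii}\le1/a_i+1/b_i$, we get $-2/b_i\le\tau\nabla_if(x)\le2/a_i$. A minimizer $x^*$ satisfies $-b_i\le x_i-x_i^*\le a_i$. Therefore
$$f(x)-f(x^*)\le\nabla f(x)^T(x-x^*)\le2n/\tau .$$
The stopping test is met after $O(\sqrt n\log(n/\varepsilon))$ iterations, each of which uses two calls. $\square$

We can now state the main result.

**Theorem 1.** *Let $n\ge2^{18}$, let $T$ be an integer with $0\le T\le n/8$, and let*
$$0<\varepsilon\le2^{-10}\,n^{-4}\exp\big(-9200\,T/\sqrt n\big).\tag{11}$$
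*No deterministic linear-solve method making at most $T$ calls returns an $\varepsilon$-solution for every problem (1) satisfying Assumption 1. This remains true if $\Omega=[0,1]^n$ and $H$ is known to have only the eigenvalues $\varepsilon$ and $1+\varepsilon$.*

*Proof.* Put
$$K=(64\varepsilon)^{-1/4},\qquad\gamma=\frac1{8K^3}.$$
Then $K\ge K_T$ by (11), and $\gamma/K=8\varepsilon$. Give the method the data $l=0$, $u=e$ and $c=-\gamma e_1$. For a subspace $V$, let $\Pi_V$ be the orthogonal projector onto $V^\perp$, and put
$$H_V=\Pi_V+\varepsilon I .$$
These data satisfy Assumption 1.

We answer the calls by means of the resisting algorithm. A call with $r=0$ is answered by $p=0$. For a call $(B,C,r)$ with $r\ne0$, perform one main step with
$$\mathcal L=\big\{(v,s)\ \big|\ B(\varepsilon v+(1+\varepsilon)s)+C(v+s)\in\operatorname{span}\{r\}\big\}.$$
This subspace is defined by $n-1$ linear equations, so its dimension is at least $n+1$. Let $(v,s)$ be the returned pair, and put
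$$p=v+s,\qquad g=\varepsilon v+(1+\varepsilon)s .$$
Then $Bg+Cp=\beta r$ for some scalar $\beta$. Also $p\ne0$, because $v\perp s$.

For every $V$ with $X\subset V\subset S^\perp$, we have $H_Vp=g$ and hence $(BH_V+C)p=\beta r$. If $\beta\ne0$, answer with $(p/\beta,\,g/\beta)$. If $\beta=0$, then $p$ is a nonzero null vector, and we answer with $(p,g)$. In both cases the answer is admissible for all these matrices $H_V$.

Let $x\in\Omega$ be the output of the method. At most $T$ main steps have been made. Apply Lemma 3 with $d=\lfloor n/2\rfloor$, and let $f_0,f_1$ be the objectives with Hessians $H_{V_0},H_{V_1}$. All answers were admissible for both problems. A correct deterministic method must therefore have returned an $\varepsilon$-solution of both. We show that this is impossible.

Suppose first that $x_1\ge1/(2K)$. Since $x\ge0$, (10) gives
$$x_1\le\bar s^Tx=\bar s^T\Pi_{V_0}x\le K\|\Pi_{V_0}x\| .$$
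Hence
$$f_0(x)\ge x_1\Big(\frac{x_1}{2K^2}-\gamma\Big)\ge\frac1{16K^4}=4\varepsilon .$$
As $f_0(0)=0$, the point $x$ is not an $\varepsilon$-solution for $f_0$.

Suppose next that $x_1<1/(2K)$. Then $f_1(x)\ge-\gamma x_1>-4\varepsilon$. By (10), the point $\bar v/K$ lies in $\Omega\cap V_1$ and has norm at most one. Thus
$$f_1(\bar v/K)\le\frac\varepsilon2-\frac\gamma K=-\frac{15}2\,\varepsilon .$$
So $x$ is not an $\varepsilon$-solution for $f_1$. $\square$

To express the result as a single order of growth, we use the following range of parameters.

**Assumption 2:** $n\ge2^{18}$ and $0<\varepsilon\le n^{-5}$.

Let $N_{\rm QP}(n,\varepsilon)$ be the least $T$ for which some deterministic linear-solve method returns an $\varepsilon$-solution within $T$ calls on every problem satisfying Assumption 1.

**Theorem 2.** *Under Assumption 2,*
$$N_{\rm QP}(n,\varepsilon)=\Theta\big(\min\{n,\ \sqrt n\log(1/\varepsilon)\}\big),$$
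*where the implied constants are absolute.*

*Proof.* The $n$ products $He_1,\dots,He_n$ determine the problem. Together with Lemma 4, this gives the upper bound.

By Assumption 2, $\varepsilon^{14/15}\le n^{-14/3}\le2^{-10}n^{-4}$. Hence (11) holds whenever $\varepsilon^{1/15}\le\exp(-9200\,T/\sqrt n)$. Theorem 1 now gives
$$N_{\rm QP}(n,\varepsilon)>\min\Big\{\frac n8,\ \frac{\sqrt n\log(1/\varepsilon)}{138000}\Big\}.\qquad\square$$

The Hessians in Theorem 1 are positive definite and have two distinct eigenvalues. Without the bounds, the conjugate gradient method would find the exact minimizer in at most two steps. The difficulty is caused entirely by the bounds.

Theorem 1 also limits what local superlinear convergence can provide. During the first $n/8$ calls, the worst-case error of a deterministic linear-solve method is bounded below, up to a polynomial factor in $n$, by a geometric sequence with ratio $1-O(n^{-1/2})$.

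## 4. Complexity of linear programming

In this section we extend the result to the linear program

$$\min c^Tx,\qquad Ax=0,\quad x\in\Omega,\tag{12}$$

where $A\in\mathbb R^{d\times n}$.

**Assumption 3:** $1\le d\le n/2$, $AA^T=I_d$, $\|c\|\le1$, $l<u$ and $-e\le l\le0\le u\le e$.

Let $f^*$ be the optimal value. An $\varepsilon$-solution of (12) is a point $x\in\Omega$ with $\|Ax\|\le\varepsilon$ and $c^Tx\le f^*+\varepsilon$.

The method is given all the data except $A$. In one call it obtains a product $Ar$, a product $A^Th$, or a solution $(p,w)$ of

$$Cp+BA^Tw=r,\qquad Ap=h,\tag{13}$$

with $B,C,r,h$ of its choice. Singular systems are treated as in Section 2. Formula (13) includes the usual primal-dual Newton systems. With $C=I$, $B=-D$ and $r=0$, it gives the normal equations $ADA^Tw=h$.

Let $N_{\rm LP}(n,d,\varepsilon)$ be the least number of calls within which some deterministic method returns an $\varepsilon$-solution on every problem satisfying Assumption 3.

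**Theorem 3.** *Under Assumption 2, for $1\le d\le n/2$,*
$$N_{\rm LP}(n,d,\varepsilon)=\Theta\big(\min\{d,\ \sqrt n\log(1/\varepsilon)\}\big),$$
*where the implied constants are absolute. The lower bound already holds for $c=-e_1$, $l=-\varepsilon e$ and $u=e$, for which the origin is a known strictly feasible point.*

*Proof.* We prove first the upper bound. The $d$ products $A^Te_1,\dots,A^Te_d$ determine the problem. Alternatively, apply Lemma 4, with accuracy $\gamma\varepsilon$, to
$$\tfrac12\|Ax\|^2+\gamma c^Tx,\qquad\gamma=\frac{\varepsilon^2}{4\sqrt n}.$$
The output satisfies $\frac12\|Ax\|^2+\gamma c^Tx\le\gamma(f^*+\varepsilon)$. Hence $c^Tx\le f^*+\varepsilon$. Since $f^*\le0$ and $c^Tx\ge-\sqrt n$, we also have $\|Ax\|^2\le2\gamma(\varepsilon+\sqrt n)\le\varepsilon^2$.

A gradient costs two calls. Each Newton system has the form $(A^TA+E)\Delta=r$, with $E$ positive diagonal. Every $\Delta$ is uniquely of the form $p+A^Tw$ with $Ap=0$. In these variables the Newton system is (13) with $C=E$, $B=I+E$ and $h=0$. Thus $O(\sqrt n\log(1/\varepsilon))$ calls suffice.

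Next, we prove the lower bound. Put $K=\frac12\varepsilon^{-1/2}$, and consider a method making at most $T$ calls, where
$$T\le\min\Big\{\frac d8,\ \frac{\sqrt n\log(1/\varepsilon)}{18400}\Big\}.$$
We use at most two main steps of the resisting algorithm per call. The total number $t$ of main steps then satisfies
$$t\le d/4\le n/8,\qquad2t<d<n-2t,\qquad K_t\le2n\,\varepsilon^{-1/4}\le K,$$
where the last inequality follows from Assumption 2.

Along with $S$, we maintain a linear isometry $J$ from $S$ into $\mathbb R^d$. Whenever $S$ grows, we extend $J$. This is possible because $\dim S\le d/2$. Call a matrix $A$ *compatible* if
$$AA^T=I_d,\qquad AX=\{0\},\qquad A^TJs=s\quad\text{for all }s\in S .$$
A compatible matrix satisfies $As=Js$ on $S$. We answer each type of call in a way that is admissible for all compatible matrices. Products with the zero vector are answered by zero.

*A product $A^Th$.* Perform a main step with any input. The dimension of $S$ increases by two, so we can extend $J$ in such a way that $h\in J(S)$. Answer with $J^{-1}h$.

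*A product $Ar$.* Perform a main step with $\mathcal L=\{(v,s)\mid v+s\in\operatorname{span}\{r\}\}$. The returned pair satisfies $v+s=\beta r$. Here $\beta\ne0$, because the pair is nonzero and $v\perp s$. Answer with $Js/\beta$.

*A system (13).* First determine $p^0=A^Th$ as above, and put $r'=r-Cp^0$. If $r'=0$, answer with $(p^0,0)$. Otherwise perform a main step with
$$\mathcal L=\{(v,s)\mid Cv+Bs\in\operatorname{span}\{r'\}\},$$
and write $Cv+Bs=\beta r'$ for the returned pair. If $\beta\ne0$, answer with the solution $(p^0+v/\beta,\ Js/\beta)$. If $\beta=0$, answer with the nonzero null vector $(v,Js)$.

Let $x$ be the output, and take $V_0,V_1$ from Lemma 3. For $\nu=0,1$, extend $J$ to an isometry $J_\nu$ from $V_\nu^\perp$ onto $\mathbb R^d$, and put $A_\nu=J_\nu\Pi_{V_\nu}$. Both matrices are compatible, and $\ker A_\nu=V_\nu$. A correct method must therefore have returned an $\varepsilon$-solution for both.

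For $A_0$, we have $\|\Pi_{V_0}x\|=\|A_0x\|\le\varepsilon$ and $x+\varepsilon e\ge0$. By (10),
$$x_1+\varepsilon\le\bar s^T(x+\varepsilon e)\le2K\varepsilon=\frac1{2K}.$$
For $A_1$, the point $\bar v/K$ is feasible and has objective value at most $-1/K$. Hence $x_1+\varepsilon\ge1/K$. The two inequalities contradict each other. $\square$

## 5. Concluding remarks

Within the class considered here, no choice of scaling matrices, correctors, active sets or subspace searches improves the worst-case number of linear systems by more than a constant factor over the better of two strategies: following the central path with short steps, and recovering the whole matrix. The statement is asymptotic, and we have not tried to optimize the constants.

Each right-hand side counts as one call. Our theorems therefore give no lower bound on the number of distinct factorizations, or on the running time of algorithms that use the matrix entries directly.

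The restriction to deterministic methods matters. For linear programs with $d$ equality constraints, the randomized method of Lee and Sidford [9] uses $\sqrt d$ linear systems, up to logarithmic factors. For $n=d^2$ large and $\varepsilon=n^{-5}$, Theorem 3 shows that every deterministic method in our model needs order $d$ calls. We leave open whether randomization can improve the order $\sqrt n\log(1/\varepsilon)$ for problem (1), or for problem (12) when $d$ is proportional to $n$.
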